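# A Sharp Recovery Threshold for Variational Depth from Focus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational depth from focus maximizes a pointwise contrast measure under a total variation penalty. We ask whether the resulting depth map is the true one. This is unclear even for noise-free images of a plane facing the camera, because defocus increases the contrast next to an edge. We determine all continuous even gradient penalties that make the true depth of such a plane optimal for every texture of bounded contrast. There is a smallest one. For a rotationally symmetric aperture it is the isotropic total variation with an explicit weight $\alpha^*$, independent of the image size. The same weight is the sharp threshold for a local error estimate for minimizers in general scenes. For Gaussian defocus and weights above $2\alpha^*$, a plane admits no false local minimizer, and in the textured parts of a general scene every critical point satisfies a pointwise error bound of optimal order.

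## 1 Introduction

Depth from focus (DFF) assigns to each image point the focal setting at which it looks sharpest. Sharpness is commonly measured by the modified Laplacian (MLAP), $|\partial_{11}I|+|\partial_{22}I|$, of Nayar and Nakagawa [1]. At a single point, however, the largest contrast need not occur in focus. A unit step edge along $x_1=0$, blurred by a Gaussian of width $\sigma$, has contrast
$$\frac{|x_1|}{\sqrt{2\pi}\,\sigma^3}\exp\Big(-\frac{x_1^2}{2\sigma^2}\Big),$$
which is largest at $\sigma=|x_1|/\sqrt3$. Every point off the edge therefore prefers a wrong depth, and the error grows with its distance from the edge.

This effect is known as edge bleeding and is usually treated by averaging the contrast over large or adaptive windows (cf. [2]). Theoretical work has considered other aspects of DFF. Subbarao, Choi and Nikzad [3] justified focus measures that are summed over a whole image. Favaro, Mennucci and Soatto [4] studied when defocused images determine a shape. Recently, Ranganathan and Gkioulekas [5] characterized when a noisy patch is likely to have more contrast in focus than at a fully defocused setting. These results do not cover an estimator that optimizes the contrast over spatially varying depth maps.

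Moeller, Benning, Schönlieb and Cremers [6] proposed such an estimator. It uses the MLAP without any window and penalizes the total variation (TV) of the depth map. They search for critical points of this nonconvex energy with a linearized alternating direction method of multipliers (ADMM). Convex lifting [7] gives access to global minimizers and was applied to DFF in [8]. However, we know of no result that relates either the minimizers or the critical points to the depth of the scene.

We provide two such results. First, we find the exact amount of regularization that compensates for edge bleeding for all textures, and we show that above it minimizers approximate the true depth. Secondly, for Gaussian defocus we show that twice this amount controls all critical points, so that the guarantee does not depend on how an algorithm is initialized.

## 2 The Variational Model

### 2.1 Energy

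Let $\Omega=\mathbb R^2/N\mathbb Z^2$ be the image domain. Let the search range $\mathcal Z$ be a compact interval of length $Z$ with $0$ in its interior. A *depth map* is a function $d\in BV(\Omega;\mathcal Z)$. The continuous form of the energy in [6] is
$$E(d)=-\int_\Omega c(x,d(x))\,dx+\alpha\int_\Omega|Dd|,\qquad \alpha>0, \tag{1}$$
where $c(x,z)$ is the contrast at $x$ for the focal setting $z$. We assume that $c$ is bounded, measurable in $x$ and continuous in $z$, so minimizers exist. We also assume that $c$ is given for $z$ in the closed $\tau$-neighborhood $\mathcal Z'$ of $\mathcal Z$, for some $\tau>0$. The standard facts on $BV$ functions used below can be found in [9].

### 2.2 Contrast Measure

A *texture* is a function $f\in C^4(\mathbb R^2;\mathbb R^L)$ that is bounded together with its derivatives up to order four. We denote the functions $\partial_{11}f_l,\partial_{22}f_l$ by $u_1,\dots,u_{2L}$. The point spread function $h$ is an even probability density with finite first moment, bounded below by a positive constant near the origin. Depth is measured in a coordinate in which the blur radius grows linearly, at a rate $\kappa>0$.

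A *plane* always means a surface of constant depth $0$. If it carries the texture $f$, its MLAP contrast is
$$c_f(x,z)=\sum_j|u_j(x,z)|,\qquad u_j(x,z)=\int u_j(x-\kappa zy)\,h(y)\,dy. \tag{2}$$
We fix $M>0$ and only consider textures with $c_f(\cdot,0)\le M$. We let $H>0$ be a bound on the operator norms of the Hessians $D^2u_j$. The threshold will be expressed through
$$\varphi_h(\xi)=\kappa M\int (y\cdot\xi)_+\,h(y)\,dy,\qquad \alpha^*=\max_{|\xi|=1}\varphi_h(\xi). \tag{3}$$
If $h$ is rotationally symmetric, then $\varphi_h(\xi)=\alpha^*|\xi|$. In particular,
$$\alpha^*=\frac{\kappa M}{\sqrt{2\pi}}\ \text{ for the standard Gaussian},\qquad \alpha^*=\frac{2\kappa M}{3\pi}\ \text{ for the uniform density on the unit disc}.$$

### 2.3 General Scenes

For a general scene we make assumptions only on a disc $B=B_R(x_0)$ with $2R<N$. Outside $B$ the scene is arbitrary and may contain occlusions.

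**(S)** The true depth $d^*:B\to\mathcal Z$ is Lipschitz with constant $p$, and there is a texture $f$ such that
$$|c(x,z)-c_f(x,z-d^*(x))|\le\nu\qquad\text{for all }x\in B,\ z\in\mathcal Z'.$$

The number $\nu$ accounts for noise, light from other surfaces and other model errors. It also accounts for replacing the contrast curves by fitted polynomials, as is done in [6].

Some texture is needed to determine the depth. We say that the image at defocus $z$ *contains edges* if the following holds, with fixed $\ell,\gamma>0$.

**(T$_z$)** For every $x\in B$ there are $j$ and $x'$ with $|x'-x|\le\ell$, $u_j(x',z)=0$ and $|\nabla u_j(x',z)|\ge\gamma$.

This allows textureless patches of diameter comparable to $\ell$. Below, $C$ denotes constants that depend only on $\alpha,h,\kappa,L,M,H,\ell,\gamma,Z,\tau$ and the constant $\Lambda$ of Section 4. They do not depend on $N,R,p$ or $\nu$.

## 3 Global Minimizers

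We begin with a plane and allow a general penalty. For a continuous even function $\varphi:\mathbb R^2\to[0,\infty)$ with $\varphi(0)=0$, let
$$E_\varphi(d)=-\int_\Omega c_f(x,d(x))\,dx+\int_\Omega\varphi(\nabla d)\,dx.$$

**Theorem 3.1.** *The following are equivalent.*

1. *For every $\Omega$-periodic texture with $c_f(\cdot,0)\le M$, the true depth $d=0$ minimizes $E_\varphi$ among Lipschitz depth maps.*
2. *$\varphi(\xi)\ge\varphi_h(\xi)$ for all $\xi\in\mathbb R^2$.*

*In particular, the true depth minimizes (1) with $c=c_f$ for all these textures if and only if $\alpha\ge\alpha^*$. It is the unique minimizer if $\alpha>\alpha^*$ and some $u_j$ has a zero with nonzero gradient.*

All proofs are given in the appendix. For a round aperture, the isotropic TV chosen in [6] is thus the smallest penalty with property 1. Quadratic and Huber penalties fail at every weight, and so do truncated penalties. The threshold involves neither the size of the image nor the size of its textureless regions.

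The proof uses the fact that a defocused image is an average of views through the points $y$ of the aperture (cf. [10]). Evaluating one view along a depth map warps it by $x\mapsto x-\kappa d(x)y$. This warp has Jacobian $1-\kappa y\cdot\nabla d$, so the contrast it can gain is bounded by a multiple of the slope of $d$. The argument can be read as a calibration in the sense of [11]. Averaging operators with a variable radius have been studied for other purposes in [12].

The same threshold governs general scenes.

**Theorem 3.2.** *Let $\alpha>\alpha^*$ and assume (S) and (T$_0$). Then every minimizer $d$ of (1) satisfies*
$$\Big(\frac1{|B_{R/2}|}\int_{B_{R/2}(x_0)}|d-d^*|^2\,dx\Big)^{1/2}\le C\Big(\frac1R+\sqrt{p+\nu}\Big). \tag{4}$$
*For every $\alpha<\alpha^*$ this is false. There is then a plane with a fixed texture satisfying (T$_0$), and with $p=\nu=0$, for which the left side stays bounded away from zero along a sequence of domains and discs with $R\to\infty$.*

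The spacing and strength of the edges enter the constant in (4), but they do not enter the condition on $\alpha$. One weight therefore serves for densely and sparsely textured parts of the same scene.

## 4 Critical Points

In this section $h$ is the standard Gaussian. We assume that $z\mapsto c(x,z)+\frac\Lambda2z^2$ is convex on $\mathcal Z'$ for some $\Lambda>0$ and all $x$. This holds for polynomial contrast curves of fixed degree with bounded coefficients. It also holds for $c_f$, with $\Lambda=4L\kappa^2H$, because $|\partial_z^2u_j|\le2\kappa^2H$.

We call a depth map $d$ *critical* if there is a measurable function $g$, with $g(x)$ between the one-sided derivatives of $c(x,\cdot)$ at $d(x)$, such that
$$\alpha\int|Dd|-\int g\,d\ \le\ \alpha\int|Dv|-\int g\,v\qquad\text{for all depth maps }v. \tag{5}$$
For smooth $c$ this is the fixed point condition of forward-backward splitting and of the linearized ADMM, with the range constraint included.

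Local minimizers are understood with respect to the $L^\infty$ norm. They are critical: compare $d$ with $d+\varepsilon(v-d)$, use the convexity of TV and of $c+\frac\Lambda2z^2$, and let $\varepsilon\to0$.

**Theorem 4.1.** *Let $c=c_f$ for a nonconstant $\Omega$-periodic texture, and let $\alpha>2\alpha^*$. Then every critical point is constant, and the true depth is the only local minimizer. A constant $t\ne0$ is not critical if some $u_j(\cdot,t)$ has a zero with nonzero gradient.*

**Theorem 4.2.** *Let $\alpha>2\alpha^*$. Assume (S), and assume (T$_z$) for $0\le z\le Z+\tau$. Then every critical point $d$ of (1) satisfies*
$$|d-d^*|\le C\Big(\frac1R+\sqrt{p+\nu}\Big)\qquad\text{almost everywhere in }B_{R/2}(x_0). \tag{6}$$

Neither theorem holds for any $\alpha<\alpha^*$, by Section 3. The proofs use Kato's inequality [13], which shows that Gaussian defocus only diffuses contrast and destroys it at zero crossings. The diffusive flux is at most $2\alpha^*$, so the TV term can absorb it. Testing (5) with high powers of the error then gives an inequality to which Moser's iteration [14] applies.

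Theorem 4.1 has a counterpart for the finite differences of [6]. Consider a periodic pixel grid with at least three pixels in each direction. Let $K$ be the forward difference gradient and $\Delta=-K^TK$. Let the $u_j$ be the responses of the color channels to the filter $[1,-2,1]$ in both directions, with $\sum_j|u_j|\le M$. We model defocus by the discrete Gaussian [15], that is, $u_j(\cdot,z)=\exp(\kappa^2z^2\Delta/2)u_j$. Critical points are defined as in (5).

**Theorem 4.3.** *If the texture is nonconstant and $\alpha>\sqrt{8\pi}\,\kappa M$, then every critical point of*
$$-\sum_x\sum_j|u_j(x,d(x))|+\alpha\|Kd\|_{2,1}$$
*is constant, and $d=0$ is the only local minimizer. A constant $t\neq0$ is not critical if some $u_j(\cdot,t)$ has strictly opposite signs at two adjacent pixels.*

## 5 Examples

### 5.1 Piecewise Smooth Scenes

Suppose that $h$ has finite second moment and that the focal stack is
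$$I(x,z)=\int f\big(x-\kappa(z-d^*(x))y\big)h(y)\,dy.$$
On a disc where $d^*$ is $C^2$, the chain rule shows that its MLAP satisfies (S), with $\nu$ at most a multiple of $p+p^2+\|D^2d^*\|_\infty$. The factor depends on $\kappa$, $h$ and $\|f\|_{C^2}$.

If $d^*$ is constant on each component of the complement of a closed null set $\Gamma$, then $p=\nu=0$ on every disc that avoids $\Gamma$. Under the remaining assumptions of Theorem 4.2, every critical point then satisfies
$$|d(x)-d^*(x)|\le C/\operatorname{dist}(x,\Gamma)\qquad\text{for almost every }x.$$

### 5.2 Optimality of the Error Bound

None of the three orders in (6) can be improved. Take Gaussian defocus, $\kappa=1$, $\mathcal Z=[-1,1]$, $f=\cos x_1$ and a large $N\in2\pi\mathbb N$. Then $c_f=|\cos x_1|\exp(-z^2/2)$, and (T$_z$) holds uniformly for bounded $z$.

Let $c(x,z)=c_f(x,z-d^*(x))$ with $d^*$ odd in $x_2$. Then $g=\partial_zc(\cdot,0)$ has mean zero and $|g|\le|d^*|$. The Sobolev–Poincaré inequality $\|v-\bar v\|_2\le C_P\int|Dv|$, where $\bar v$ is the mean of $v$, holds with $C_P$ independent of $N$. Hence $d=0$ is critical whenever $\|d^*\|_2\le\alpha/C_P$. Taking $d^*=\pm t$ on two discs of radius $R$, and zero elsewhere, allows an error $t$ of order $1/R$. Taking two opposite cones of slope $p$ and height $t$ allows $t$ of order $\sqrt p$, with $R$ arbitrarily large.

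Finally, let $d^*=0$, choose $b\in C_c^\infty(\mathbb R)$ with $b'(1)=1$, and set
$$c=c_f+|\cos x_1|\,t^2\exp(-t^2/2)\,b(z/t).$$
The constant $t$ is critical, while $\nu=O(t^2)$ and $\Lambda$ stays bounded as $t\to0$.

### 5.3 The Role of the Aperture

Theorem 4.1 does not extend to all point spread functions. For the uniform disc and $f=\cos x_1$ we have $c_f=|\cos x_1|\,|2J_1(\kappa z)/(\kappa z)|$, with the Bessel function $J_1$. Every side lobe maximum in $\mathcal Z$ gives a false constant local minimizer, whatever $\alpha$ is. This is the side lobe effect discussed in [3]. The results of Section 3 still apply to this aperture.

## 6 Conclusions & Outlook

TV regularization corrects a systematic error of pointwise contrast maximization that is present even without noise. The weight needed for this is $\alpha^*$, which is determined by the optics and the largest in-focus contrast. For Gaussian defocus, any weight above $2\alpha^*$ extends the guarantee to all critical points.

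We have not determined the smallest factor that can replace $2$. Our estimates do not locate depth discontinuities, and the discrete result covers only planes with periodic boundary conditions and exact contrast curves. We also make no claim about whether a particular algorithm converges to a critical point.

## Appendix A: Proof of Theorem 3.1

**Sufficiency.** Let $w=c_f(\cdot,0)$, so that $0\le w\le M$. The contrast lost by cancellation is
$$\delta(x,z):=\int w(x-\kappa zy)h(y)\,dy-c_f(x,z)=2\sum_j\min_\pm\int (u_j)_\pm(x-\kappa zy)h(y)\,dy\ \ge0. \tag{7}$$
Let $e$ be Lipschitz. We treat two cases together: either $e$ and $f$ are periodic and we integrate over $\Omega$, or $e$ has compact support and we integrate over $\mathbb R^2$.

Fix $y$ and put $W(x)=\int_0^{\kappa e(x)}w(x-ty)\,dt$. For smooth $w$,
$$y\cdot\nabla W=\kappa(y\cdot\nabla e)\,w(x-\kappa ey)+w(x)-w(x-\kappa ey).$$
The left side has integral zero. Approximating our $w$ uniformly by smooth functions gives
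$$\int[w(x-\kappa ey)-w(x)]\,dx=\kappa\int(y\cdot\nabla e)\,w(x-\kappa ey)\,dx\le\kappa M\int(y\cdot\nabla e)_+\,dx.$$
We integrate against $h(y)\,dy$ to obtain
$$\int[c_f(x,e)-c_f(x,0)]\,dx\le\int\varphi_h(\nabla e)\,dx-\int\delta(x,e)\,dx. \tag{8}$$
Thus 2 implies 1. By mollification, (8) also yields
$$E(d)-E(0)\ge(\alpha-\alpha^*)\int|Dd|+\int\delta(x,d)\,dx$$
for every depth map. Hence $0$ is a minimizer if $\alpha\ge\alpha^*$. If $\alpha>\alpha^*$, every minimizer is a constant $t$ with $\delta(\cdot,t)=0$. At a zero of $u_j$ with nonzero gradient, (7) and the positivity of $h$ near the origin give $\delta(x,t)>0$ for all $t\ne0$. Since $\delta$ is continuous, uniqueness follows.

**Necessity.** Suppose that $\varphi(\xi)<\varphi_h(\xi)$. By continuity we may assume that $\omega=\xi/|\xi|$ is a rational direction. Choose $a>0$ such that $4a$-periodic functions of $s=x\cdot\omega$ are $\Omega$-periodic. For such functions it suffices to compare energies over one period in $s$.

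Let $U$ be $4a$-periodic, equal to $M$ on $(0,a)$, to $-M$ on $(2a,3a)$, and to zero on the rest of the period. It has mean zero, so $U=F''$ with $F$ periodic. We take $f(x)=F(x\cdot\omega)$ in one channel and zero in the others, and smooth it at the end. Let $X=Y\cdot\omega$, where the random vector $Y$ has density $h$. Since $\omega_1^2+\omega_2^2=1$,
$$c_f(x,z)=|\mathbb E\,U(s-\kappa zX)|.$$
For $0<\varepsilon<1$ and small $z_0>0$ consider the depth map
$$d=z_0+\min\{\varepsilon z_0,\ |\xi|\operatorname{dist}(s,\operatorname{supp}U)\}.$$
It has one ramp next to each of the four jumps of $U$, and each ramp costs $\varepsilon z_0\varphi(\xi)/|\xi|$.

Put $r=\kappa z_0$. The finite first moment gives $\mathbb P(2r|X|\ge a/2)=o(r)$. Consider a point at distance $t<a/2$ from the nearest jump. Uniformly in $t$ and in $0<z\le2z_0$, its contrast is
$$c_f=\begin{cases}M\,\mathbb P(\kappa zX>t)+o(r)&\text{outside }\operatorname{supp}U,\\ M-M\,\mathbb P(\kappa zX>t)+o(r)&\text{inside }\operatorname{supp}U.\end{cases}$$
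Substituting $t=r\sigma$, we find that the contrast gained by $d$ over the true depth is, per jump,
$$Mr\int_0^{a/(2r)}\Big[\mathbb P\big((1+\min\{\varepsilon,\kappa|\xi|\sigma\})X>\sigma\big)-\mathbb P(X>\sigma)\Big]d\sigma+o(r).$$
The integrand is nonnegative. For $\sigma\ge\sigma_0:=\varepsilon/(\kappa|\xi|)$ it equals $\mathbb P((1+\varepsilon)X>\sigma)-\mathbb P(X>\sigma)$. The integral of this last expression over $(0,\infty)$ is $\varepsilon\,\mathbb EX_+$. Its integral over $(0,\sigma_0)$ is at most $\sigma_0\mathbb P(0<X\le\sigma_0)=o(\varepsilon)$. Therefore
$$\liminf_{z_0\to0}\frac{\text{gain}-\text{cost}}{z_0}\ge\varepsilon\,\frac{\varphi_h(\xi)-\varphi(\xi)}{|\xi|}-o(\varepsilon).$$
Choosing first $\varepsilon$ and then $z_0$ small gives $E_\varphi(d)<E_\varphi(0)$. By dominated convergence this inequality survives a sufficiently fine mollification of $U$, which preserves $|U|\le M$. Hence 1 fails. ∎

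## Appendix B: Proof of Theorem 3.2

**A consequence of (T$_z$).** Fix $z$ for which (T$_z$) holds, and let $\rho=\min\{\gamma/(4H),\ell/2\}$. Tile the plane by squares $Q$ of side $\ell$. For each $Q$ that meets $B$, apply (T$_z$) at a point of $Q\cap B$ to obtain $x'$ and $u=u_j(\cdot,z)$.

Let $S_Q$ be the square of side $2\rho$, centered at $x'$, with a side parallel to $\nabla u(x')$. It lies in the concentric square $5Q$, so almost every point belongs to at most $25$ of the $S_Q$. We slice $S_Q$ into segments $\Sigma_{Q,t}$, $|t|<\rho$, parallel to $\nabla u(x')$. Taylor's formula and $\|D^2u\|\le H$ show that
$$\text{along each segment, $u$ increases with slope at least $\gamma/2$ from below $-\gamma\rho/2$ to above $\gamma\rho/2$.} \tag{9}$$
For a Lipschitz function $\psi\ge0$ with compact support in $B$, define
$$m(\psi)=\sum_Q\int_{-\rho}^\rho\min_{\Sigma_{Q,t}}\psi\,dt.$$
On each segment $\Sigma$ we have $\int_\Sigma\psi\le2\rho(\min_\Sigma\psi+\int_\Sigma|\nabla\psi|)$. Poincaré's inequality gives $\int_{5Q}\psi\le C(\int_{S_Q}\psi+\int_{5Q}|\nabla\psi|)$. Summing over $Q$, we obtain
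$$\int\psi\le C\Big(m(\psi)+\int|\nabla\psi|\Big). \tag{10}$$

**Cancellation at an edge.** Now take $z=0$ in this construction. Choose $b,h_0>0$ with $h\ge h_0$ on $B_b(0)$, and put $\lambda=\min\{\rho/(2Z),\kappa b/2\}$. Let $x''$ be the zero of $u$ on a segment $\Sigma$, and let $n$ be the unit vector in the direction of $\nabla u(x'')$.

For $0<|z|\le Z$ set $s=\lambda|z|$, so that $s\le\gamma/(8H)$. On the discs $B_{s/4}(x''\pm sn/2)$ we have
$$\pm u\ge\gamma s/8-Hs^2/2\ge\gamma s/16.$$
If $|x-x''|\le s$, both discs lie within distance $\kappa b|z|$ of $x$. By (7),
$$\delta(x,z)\ge\frac{2h_0}{\kappa^2z^2}\cdot\frac{\pi s^2}{16}\cdot\frac{\gamma s}{16}\ge\frac{|z|}C\qquad\text{for }|x-x''|\le\lambda|z|.$$
Let $e$ be Lipschitz with compact support in $B$ and $|e|\le Z$, and let $a=\min_\Sigma|e|$. Then $\delta(x,e(x))\ge a/C$ on a part of $\Sigma$ of length at least $\lambda a$. It follows that $m(e^2)\le C\int\delta(x,e)\,dx$, and (10) gives
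$$\int e^2\le C_1\Big(\int\delta(x,e)\,dx+\int|\nabla e|\Big).$$
We insert this into (8). With $\mu=\min\{1,\alpha-\alpha^*\}/C_1$, the result is
$$\int[c_f(x,e)-c_f(x,0)]\,dx\le\alpha\int|De|-\mu\int e^2. \tag{11}$$
By mollification, (11) holds for all $e\in BV$ with compact support in $B$ and $|e|\le Z$.

**Comparison with the true depth.** Let $d$ be a minimizer, $e=d-d^*$ and $e_r=e\,1_{B_r}$, where all discs are centered at $x_0$. The function $d-e_r$ is a depth map. For almost every $r\in(R/2,R)$,
$$\int|D(d-e_r)|-\int|Dd|=\int_{B_r}|\nabla d^*|+\int_{\partial B_r}|e|-|Dd|(B_r)\le2\pi pR^2+2\int_{\partial B_r}|e|-\int|De_r|.$$
We use $E(d)\le E(d-e_r)$, (S), and (11) applied to $e_r$. For $\Phi(r)=\int_{B_r}e^2$ this yields
$$\mu\Phi(r)\le2\alpha\int_{\partial B_r}|e|+2\pi(\alpha p+\nu)R^2\le2\alpha\sqrt{2\pi R\,\Phi'(r)}+2\pi(\alpha p+\nu)R^2.$$
If $\mu\Phi(R/2)\le4\pi(\alpha p+\nu)R^2$, then (4) holds. Otherwise the last term is at most $\mu\Phi(r)/2$, so $\Phi'/\Phi^2\ge\mu^2/(32\pi\alpha^2R)$ almost everywhere on $(R/2,R)$. Integration gives $\Phi(R/2)\le64\pi\alpha^2/\mu^2$, and (4) holds again.

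**Failure below the threshold.** Let $\alpha<\alpha^*$. Appendix A provides a smooth profile $U$ and a depth map with smaller energy than the true depth. Replace $U$ by
$$(1-t)U+tM\sin\big(\pi(s-3a/2)/(2a)\big).$$
For small $t>0$ the strict inequality persists, and the simple zero at $s=3a/2$ gives (T$_0$).

We repeat this example periodically on the tori of side $kN$. Their minimizers $d_k$ gain a fixed positive amount of contrast per unit area over the true depth. Since $c_f$ is uniformly Lipschitz in $z$, the mean of $|d_k|$ is bounded below independently of $k$. Averaging over the center $x_0$ gives the same lower bound on some disc $B_{R/2}(x_0)$ with $R=kN/4$. ∎

## Appendix C: Proofs of Theorems 4.1 and 4.2

**The flux estimate.** For Gaussian defocus, $\partial_zu_j=\kappa^2z\Delta u_j$. Define
$$c_f'(x,z)=\kappa^2z\sum_j\operatorname{sgn}(u_j(x,z))\,\Delta u_j(x,z).$$
For fixed $x$ this is the derivative of $c_f(x,\cdot)$ at almost every $z$. For fixed $z$ it is the derivative at almost every $x$, because $\Delta u_j=0$ almost everywhere on $\{u_j=0\}$.

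For $z>0$ we have $\nabla u_j(x,z)=-(\kappa z)^{-1}\int y\,u_j(x-\kappa zy)h(y)\,dy$, and hence
$$\kappa^2z\sum_j|\nabla u_j(x,z)\cdot\xi|\le\kappa M\int|y\cdot\xi|\,h(y)\,dy=2\alpha^*|\xi|.$$
Let $\psi\ge0$ be Lipschitz and either compactly supported or, like $f$, periodic. Let $\sigma_\varepsilon(t)=\max\{-1,\min\{1,t/\varepsilon\}\}$. Integrating $\psi\,\sigma_\varepsilon(u_j)\Delta u_j$ by parts and letting $\varepsilon\to0$, we obtain
$$\int\psi\,c_f'(\cdot,z)\le2\alpha^*\int|\nabla\psi|-\kappa^2z\,\limsup_{\varepsilon\to0}\sum_j\frac1\varepsilon\int_{\{|u_j|<\varepsilon\}}\psi|\nabla u_j|^2, \tag{12}$$
where $u_j=u_j(\cdot,z)$. On a segment $\Sigma$ satisfying (9), and for $\varepsilon<\gamma\rho/2$,
$$\frac1\varepsilon\int_{\Sigma\cap\{|u|<\varepsilon\}}\psi|\nabla u|^2\ge\gamma\min_\Sigma\psi. \tag{13}$$
In the setting of Theorem 4.2, let $\psi$ have compact support in $B$. The upper limit in (12) is then at least $\gamma m(\psi)/25$. Put $\beta=(\alpha+2\alpha^*)/2$ and $\vartheta=\min\{\kappa^2\gamma/25,(\beta-2\alpha^*)/(Z+\tau)\}$. We keep only the part $-\vartheta z\,m(\psi)$ of the last term of (12) and apply (10). With $\mu=\vartheta/C>0$ this gives
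$$\int\psi\,c_f'(\cdot,z)\le\beta\int|D\psi|-\mu z\int\psi,\qquad0<z\le Z+\tau. \tag{14}$$
In the setting of Theorem 4.1, (12) gives (14) for all periodic $\psi\geq0$, with $\beta=2\alpha^*$ and $\mu=0$. In both cases (14) extends to $\psi\in BV$ by mollification.

**Testing the criticality condition.** We treat both settings together. For Theorem 4.1, read $B=\Omega$, $d^*=0$ and $p=\nu=0$. Let $d$ be critical and $e=(d-d^*)_+$. Since $c_f$ is even in $z$, everything below also applies to $(d^*-d)_+$ after reflecting the depth axis.

Let $q\ge2$, and let $\eta\ge0$ be smooth with compact support in $B$. For small $\varepsilon>0$, the function $v=d-\varepsilon\eta e^q$ lies between $d^*$ and $d$ in $B$, so it is a depth map. If $d$ is smooth and $\chi=\varepsilon q\eta e^{q-1}\le1$, then
$$\nabla v=(1-\chi)\nabla d+\chi\nabla d^*-\varepsilon e^q\nabla\eta.$$
Since $\chi|\nabla d|\ge\varepsilon\eta|\nabla e^q|-\chi p$, it follows that
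$$|\nabla v|+\varepsilon\eta|\nabla e^q|\le|\nabla d|+\varepsilon e^q|\nabla\eta|+2\varepsilon pq\,\eta e^{q-1}.$$
The integrated inequality extends to $d\in BV$. Indeed, under mollification of $d$ the left side is lower semicontinuous and the right side converges. Now (5) implies
$$\alpha\int\eta|De^q|\le\int g\eta e^q+\alpha\int e^q|\nabla\eta|+2\alpha pq\int\eta e^{q-1}. \tag{15}$$

To estimate the term containing $g$, let $0<\theta\le\tau/Z$. Where $e>0$, the convexity of $c+\frac\Lambda2z^2$ and (S) give
$$g\,\theta e\le c(x,d+\theta e)-c(x,d)+\tfrac\Lambda2\theta^2e^2\le\int_e^{(1+\theta)e}c_f'(x,s)\,ds+2\nu+\tfrac\Lambda2\theta^2e^2.$$
Write $s_-=s/(1+\theta)$ and $G_s=e^{q-1}1_{\{s_-<e\le s\}}$. Multiplying by $\eta e^{q-1}/\theta$ and using Fubini's theorem, we find
$$\int g\eta e^q\le\frac1\theta\int_0^{Z+\tau}\!\!\int\eta G_s\,c_f'(x,s)\,dx\,ds+\frac{2\nu}\theta\int\eta e^{q-1}+\frac{\Lambda\theta}2\int\eta e^{q+1}. \tag{16}$$
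We will apply (14) to $\psi=\eta G_s$ for almost every $s$. Note that
$$G_s=s_-^{q-1}1_{\{e>s_-\}}-s^{q-1}1_{\{e>s\}}+(q-1)\int_{s_-}^st^{q-2}1_{\{e>t\}}\,dt.$$
With $P(t)=\int\eta|D1_{\{e>t\}}|$, the coarea formula therefore gives
$$\int_0^\infty\Big(\int\eta|DG_s|\Big)ds\le\big[(1+\theta)+1+(q-1)\theta\big]\int_0^\infty t^{q-1}P(t)\,dt=\Big(\theta+\frac2q\Big)\int\eta|De^q|.$$
Moreover, $\int_0^\infty G_s\,ds=\theta e^q$ and $\int_0^\infty sG_s\,ds\ge\theta e^{q+1}$ pointwise, and $G_s=0$ for $s>Z+\tau$. Combining these facts with (14), (15) and (16), we arrive at
$$\Big(\alpha-\beta-\frac{2\beta}{q\theta}\Big)\int\eta|De^q|+\Big(\mu-\frac{\Lambda\theta}2\Big)\int\eta e^{q+1}\le(\alpha+\beta)\int e^q|\nabla\eta|+2\Big(\alpha pq+\frac\nu\theta\Big)\int\eta e^{q-1}. \tag{17}$$

**Proof of Theorem 4.1.** Take $\eta=1$ and $\theta=q^{-1/2}$ in (17). The right side vanishes, and for large $q$ we obtain
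$$\int|De^q|\le Cq^{-1/2}\int e^q.$$
Suppose that $\bar t=\|e\|_\infty>0$. By Poincaré's inequality, $e^q/\int e^q$ converges in $L^1$ to $1/|\Omega|$ as $q\to\infty$. On the other hand, it converges uniformly to zero on $\{e\le t\}$ for every $t<\bar t$. These sets are therefore null, and $d=\bar t$ almost everywhere. Together with the reflected argument, this shows that $d$ is constant.

Since $f$ is nonconstant, some $u_j$ is nonzero. For every $z$, the function $u_j(\cdot,z)$ is then nonzero and has mean zero, as its Fourier series shows. Convolution with a further Gaussian strictly decreases its $L^1$ norm. Hence $\int c_f(x,t)\,dx$ is strictly decreasing in $|t|$, and no constant $t\ne0$ is a local minimizer. The constant $0$ is a global minimizer by Theorem 3.1.

If a constant $t>0$ is critical, then (5) with $v=t-\varepsilon$ gives $\int c_f'(\cdot,t)\ge0$. A zero of $u_j(\cdot,t)$ with nonzero gradient is the center of a small square on which (9) holds for some $\gamma,\rho>0$. Then (12) and (13) with $\psi=1$ give $\int c_f'(\cdot,t)<0$, a contradiction. The case $t<0$ is symmetric. ∎

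**Proof of Theorem 4.2.** Fix $\theta=\min\{\tau/Z,\mu/\Lambda\}$, and choose $q_0\ge2$ with $2\beta/(q_0\theta)\le(\alpha-\beta)/2$. For $q\ge q_0$, both coefficients on the left of (17) are bounded below by positive constants.

Let $\hat x\in B_{R/2}(x_0)$ and $r=\min\{R/2,(p+\nu)^{-1/2}\}$. On the unit disc define $v(x)=r\,e(\hat x+rx)$. Since $(p+\nu)r^2\le1$, rescaling (17) gives
$$\int\eta|Dv^q|+\int\eta v^{q+1}\le C\Big(\int v^q|\nabla\eta|+q\int\eta v^{q-1}\Big),\qquad q\ge q_0, \tag{18}$$
for all nonnegative $\eta\in C_c^\infty(B_1)$, with $C$ independent of $q$.

Let $0\le\zeta\le1$ be a fixed cutoff function in $B_1$ that equals $1$ on $B_{1/2}$. Taking $q=q_0$ and $\eta=\zeta^{q_0+1}$ yields
$$\int(\zeta v)^{q_0+1}\le C\int(\zeta v)^{q_0}+C\int(\zeta v)^{q_0-1}.$$
By Young's inequality, $\int(\zeta v)^{q_0+1}\le C$. Thus $V=\max\{v,1\}$ satisfies $\|V\|_{L^{q_0}(B_{1/2})}\le C$.

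Now let $q_k=2^kq_0$ and $r_k=(1+2^{-k})/4$. Choose cutoff functions $\eta_k$ supported in $B_{r_k}$, equal to $1$ on $B_{r_{k+1}}$, with $|\nabla\eta_k|\le2^{k+4}$. The planar Sobolev inequality and (18) imply
$$\|\eta_kv^{q_k}\|_{L^2}\le\int|D(\eta_kv^{q_k})|\le C2^k\int_{B_{r_k}}V^{q_k}.$$
Since $V\ge1$ and $r_k\ge1/4$, it follows that
$$\|V\|_{L^{q_{k+1}}(B_{r_{k+1}})}\le(C2^k)^{1/q_k}\,\|V\|_{L^{q_k}(B_{r_k})}.$$
The product of the factors $(C2^k)^{1/q_k}$ converges, so $v\le C$ almost everywhere on $B_{1/4}$. This means that $e\le C/r\le C(2/R+\sqrt{p+\nu})$ almost everywhere near $\hat x$. The point $\hat x$ was arbitrary, and the same bound holds for $(d^*-d)_+$. This proves (6). ∎

## Appendix D: Proof of Theorem 4.3

Let $d$ be critical, and suppose that $t=\max d>0$. Let $A=\{d=t\}$, and let $P$ be the number of grid edges between $A$ and its complement. We compute the right derivative of $\|K(d-\varepsilon1_A)\|_{2,1}$ at $\varepsilon=0$.

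A pixel outside $A$ contributes at most zero, because only positive components of its gradient are changed, and they decrease. A pixel in $A$ with both forward neighbors in $A$ contributes zero. Every other pixel $x\in A$ contributes $-\|(Kd)_x\|_1/\|(Kd)_x\|_2\le-1$. By periodicity, exactly $P/2$ edges leave $A$ in a forward direction, so there are at least $P/4$ pixels of this last kind. Criticality therefore implies
$$\frac{\alpha P}4\le\sum_{x\in A}g(x). \tag{19}$$

Write $u_j=u_j(\cdot,t)$. On $A$ we have $g=\kappa^2t\sum_j\sigma_j\Delta u_j$, where $|\sigma_j|\le1$ and $\sigma_ju_j=|u_j|$. The discrete Kato inequality reads
$$\sigma_j(x)\Delta u_j(x)=\sum_{x'\sim x}\big(\sigma_j(x)u_j(x')-|u_j(x)|\big)\le\Delta|u_j|(x). \tag{20}$$
When we sum over $A$, the interior edges cancel. Thus
$$\sum_{x\in A}g(x)\le\kappa^2t\sum_{\substack{x\in A,\ x'\notin A\\ x'\sim x}}\ \sum_j|u_j(x')-u_j(x)|.$$
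On periodically extended images the blur kernel is $k\otimes k$, where $k(n)=\exp(-r^2)I_n(r^2)$, $r=\kappa t$, and $I_n$ is the modified Bessel function. The probability distribution $k$ is even and decreasing in $|n|$, so $\sum_n|k(n+1)-k(n)|=2k(0)$. The inner sum above is therefore at most $2Mk(0)$. Using $1-\cos s\ge2s^2/\pi^2$ on $[0,\pi]$, we get
$$k(0)=\frac1\pi\int_0^\pi\exp\big(-r^2(1-\cos s)\big)\,ds\le\frac1r\sqrt{\frac\pi8}.$$
Hence $\sum_Ag\le\sqrt{\pi/2}\,\kappa MP$. Since $\alpha>\sqrt{8\pi}\,\kappa M$, inequality (19) forces $P=0$, and $d$ is constant.

If some $u_j$ has strictly opposite signs at adjacent pixels, then (20) is strict there. In that case $\sum_xg(x)<0$, which contradicts (19). The case $\min d<0$ is symmetric.

Finally, the blur operator is invertible and has a positive kernel for $t\neq0$. As in the proof of Theorem 4.1, the total contrast of a constant depth $t$ is therefore strictly decreasing in $|t|$, and no constant $t\ne0$ is a local minimizer. A global minimizer exists and is critical, so it must be $d=0$. ∎
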